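\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\fav}{f_{\mathrm{av}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sr}{\operatorname{sr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Stability of Slow-Fast Nonlinear Dynamics:\\ Sharp Conditions in the Common Equilibrium Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study semi-global exponential stability of systems that are $C^1$ in the state, have a common equilibrium, and are driven by a bounded slow input and a bounded fast input. The total variation of the slow input grows at rate at most $\mu$. The fast input has averages that need to converge only in the mean, which allows ergodic random switching. We prove stability under two conditions on the average system: its solutions tend to zero, and its linearization admits a family of Lyapunov norms compatible with $\mu$. For $\mu>0$ and an irreducible linearization, these conditions are also necessary and give the supremal decay rate. A corollary raises the variation threshold of Tran, Liberzon, and Shim with the same Lyapunov function, strictly so unless its two quadratic bounds coincide. We also show that whenever an average exists but does not converge in the mean, some planar system with a stable average is unstable at every time-scale separation. The exact threshold is computed for a nonlinear switched system.
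\end{abstract}

\section{Introduction}\label{sec:intro}
We study the stability of the origin for
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u_s(t),u_f(t/\e)),
\end{equation}
with state $x\in\RR^n$, slow input $u_s$, fast input $u_f$, and small $\e>0$. The usual approach replaces $f$ by its average $\fav$ over the fast input and then limits the variation of $u_s$. Our starting point is Theorem~1 of Tran, Liberzon, and Shim~\cite{TLS}. Besides regularity and averaging hypotheses, it assumes a $C^1$ function $V$ and constants $c_i>0$ with
\begin{equation}\label{eq:V}
c_1|x|^2\le V(x,u)\le c_2|x|^2,\qquad
\frac{\partial V}{\partial x}\fav(x,u)\le-c_3|x|^2,\qquad
\Big|\frac{\partial V}{\partial u}\Big|\le c_4|x|^2 .
\end{equation}
It gives semi-global exponential stability for small $\e$ if the total variation of $u_s$ satisfies
\begin{equation}\label{eq:old}
\Var_{t_1}^{t_2}u_s\le\mu(t_2-t_1)+\alpha,\qquad\forall\, t_2\ge t_1\ge0,
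\end{equation}
with $\mu<c_1c_3/(c_2c_4)$.

Table~\ref{tab} lists the closest results, and \cite[Table~1]{TLS} gives a longer history. Three questions separate them from the present work:
\begin{itemize}
\item how much $u_s$ may vary. Bounds such as~\eqref{eq:old} come from~\cite{Gao} and extend average dwell time~\cite{HM}. The resulting threshold depends on $V$, and Section~\ref{sec:ex} shows that it can be far too small for every choice of $V$;
\item in which sense the average must exist. The fast input is periodic in~\cite{LS,SL}. In~\cite{TLS}, averages over windows must converge uniformly in the position of the window. This excludes Markov switching, whose paths stay in one mode for arbitrarily long times. Random inputs are treated by stochastic averaging~\cite{Geman,LK}, under hypotheses on the process rather than on an individual signal;
\item whether the conditions are necessary. The results in~\cite{LS,SL,TLS} are sufficient only. For switched systems without a fast input, Della Rossa and Tanwani~\cite{DT} show that multiple Lyapunov functions are equivalent to a bound that holds for \emph{all} switching signals and counts their switches. Our converse assumes stability only for the admissible slow inputs. For norms characterizing stability under a minimum dwell time, see~\cite{CGPS}.
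\end{itemize}

\begin{table}[t]
\centering
\caption{Exponential stability of slow-fast systems with a common equilibrium and jumps in $u_s$.}\label{tab}
\resizebox{\textwidth}{!}{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Work}&\textbf{Dynamics}&\textbf{Averaging}&\textbf{Variation bounded on}&\textbf{Conditions}\\\hline\hline
\cite{LS}&nonlinear&periodic&all intervals&sufficient\\\hline
\cite{SL}&linear&periodic&all intervals&sufficient\\\hline
\cite{TLS}&nonlinear&uniform&all intervals&sufficient\\\hline
This work&nonlinear&in the mean&intervals $[0,t]$&
\begin{tabular}{c}sufficient; also necessary if $\mu>0$\\and the linearization is irreducible\end{tabular}\\\hline
\end{tabular}}
\end{table}

This work addresses all three questions for systems with a common equilibrium and inputs in compact sets. Theorem~\ref{th:main} gives two conditions on the average system that imply exponential stability. For $\mu>0$, they are necessary when the linearization is irreducible. Without irreducibility, and provided $u_s$ can take at least two values, they are still the weakest conditions that involve only the average system. Corollary~\ref{cor} gives an explicit improvement of the threshold in~\cite{TLS}, and Theorem~\ref{th:fast} shows that convergence in the mean cannot be dispensed with.

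\emph{Notations:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\sr$ for the spectral radius. The $e_i$ are the coordinate vectors, and $E_{ij}=e_ie_j^\top$. A set of matrices is \emph{irreducible} if its only common invariant subspaces in $\RR^n$ are $\{0\}$ and $\RR^n$. Solutions are understood in the sense of Carath\'eodory.

\section{Main Result}
We need differentiability in the state only.

\begin{assumption}[System]\label{as:f}
The inputs $u_s$ and $u_f$ take values in compact sets $\Gamma\subset\RR^m$ and $K\subset\RR^l$. The maps $f$ and $\partial f/\partial x$ are continuous on $\RR^n\times\Gamma\times K$, and $f(0,\cdot,\cdot)=0$.
\end{assumption}

Put $J(u,v):=\frac{\partial f}{\partial x}(0,u,v)$. The next quantity measures how far the window averages of a signal typically are from its mean.

\begin{definition}[Averaging defect]
Let $g$ be a bounded measurable vector- or matrix-valued function on $[0,\infty)$ whose \emph{mean} $\bar g:=\lim_{S\to\infty}\frac1S\int_0^Sg$ exists. With $g_T(s):=\frac1T\int_s^{s+T}g$, set
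\begin{equation}\label{eq:beta}
\beta(g):=\limsup_{T\to\infty}\ \limsup_{S\to\infty}\ \frac1S\int_0^S|g_T(s)-\bar g|\,ds .
\end{equation}
The averages of $g$ \emph{converge in the mean} if $\beta(g)=0$.
\end{definition}

A condition of this type defines ergodic algebras in homogenization~\cite{ZK}.

\begin{assumption}[Fast input]\label{as:fast}
The input $u_f$ is measurable, and:
\begin{enumerate}
\item[(a)] for each $(x,u)\in\RR^n\times\Gamma$, the function $f(x,u,u_f(\cdot))$ has a mean $\fav(x,u)$;
\item[(b)] for each $u\in\Gamma$, $\beta(J(u,u_f(\cdot)))=0$.
\end{enumerate}
\end{assumption}

No regularity of $\fav$ has to be assumed. The maps $\frac1S\int_0^Sf(\cdot,\cdot,u_f(s))ds$ and their Jacobians in $x$ are uniformly bounded and equicontinuous on compact sets. By (a) and the Arzel\`a--Ascoli theorem, they converge locally uniformly to $\fav$ and $\partial\fav/\partial x$, which are therefore continuous. In particular, $J(u,u_f(\cdot))$ has the mean
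\[
A(u):=\frac{\partial\fav}{\partial x}(0,u),
\]
so (b) is meaningful. The average system
\begin{equation}\label{eq:av}
\dot x=\fav(x,u_s(t))
\end{equation}
is itself an instance of~\eqref{eq:sys} that satisfies both assumptions.

\begin{remark}\label{rem:fast}
On functions with a mean, $\beta$ is a seminorm and $\beta(g)\le2\sup|g|$. Hence having a mean and zero defect is preserved under uniform limits. This gives two classes of examples.

First, the uniform averaging of~\cite{TLS} gives $\beta(f(x,u,u_f(\cdot)))=0$ for all $(x,u)$. The columns of $J(u,u_f(\cdot))$ are uniform limits of $f(he_i,u,u_f(\cdot))/h$ as $h\to0$, so Assumption~\ref{as:fast} holds. The separate hypothesis on Jacobians in~\cite{TLS} is not needed.

Second, almost every path of a measurable stationary ergodic process in $K$ satisfies Assumption~\ref{as:fast} for all $f$ at once. Indeed, let $g=\varphi\circ u_f$ with $\varphi$ continuous. By Birkhoff's theorem, almost surely $\bar g=\mathbb Eg(0)$ and, for each integer $T$, the inner limit in~\eqref{eq:beta} equals $\mathbb E|g_T(0)-\bar g|$. This tends to zero by the mean ergodic theorem. Other $T$ are covered by $|g_T-g_{\lfloor T\rfloor}|\le2\sup|g|/T$, and a countable dense set of $\varphi$ suffices.
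\end{remark}

\begin{definition}[Slow inputs]
Let $\Var_{t_1}^{t_2}u_s$ be the supremum of $\sum_i|u_s(s_{i+1})-u_s(s_i)|$ over finite partitions of $[t_1,t_2]$. For $\mu,\alpha\ge0$, let $\U(\mu,\alpha)$ be the set of all $u_s:[0,\infty)\to\Gamma$ with
\[
\Var_0^tu_s\le\mu t+\alpha,\qquad\forall t\ge0 .
\]
\end{definition}

For the piecewise $C^1$ inputs of~\cite{TLS}, this is the total variation used there, so $\U(\mu,\alpha)$ contains all inputs obeying~\eqref{eq:old}. It also allows dense jumps, and long bursts after long rests.

\begin{definition}[Certified rate]
A pair $(a,k)\in\RR\times[0,\infty)$ is a \emph{certificate} if there are norms $|\cdot|_u$ on $\RR^n$, $u\in\Gamma$, such that
\begin{equation}\label{eq:cert}
|e^{tA(u)}x|_u\le e^{-at}|x|_u,\qquad |x|_{u'}\le e^{k|u'-u|}|x|_u
\end{equation}
for all $x\in\RR^n$, $t\ge0$, and $u,u'\in\Gamma$. Set
\[
\lambda^\star(\mu):=\sup\{a-k\mu:\ (a,k)\text{ is a certificate}\}.
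\]
\end{definition}

This number is finite, because $(-\max_u\|A(u)\|,0)$ is a certificate and every certificate has $a\le\max_u\|A(u)\|$.

Fix $\mu,\alpha\ge0$ and $R>0$. We call system~\eqref{eq:sys} \emph{stable with rate $\lambda$} if there are $\e^\star,\rho>0$ such that, for all $0<\e<\e^\star$, $u_s\in\U(\mu,\alpha)$, and $|x(0)|\le R$, the solution exists on $[0,\infty)$ and
\begin{equation}\label{eq:stab}
|x(t)|\le\rho e^{-\lambda t}|x(0)|,\qquad\forall t\ge0 .
\end{equation}

\begin{theorem}[Stability of system~\eqref{eq:sys}]\label{th:main}
Let Assumptions~\ref{as:f} and~\ref{as:fast} hold, fix $\mu,\alpha\ge0$ and $R>0$, and consider the conditions:
\begin{enumerate}
\item[\rm(C1)] every solution of~\eqref{eq:av} with $u_s\in\U(\mu,\alpha)$ and $|x(0)|\le R$ exists on $[0,\infty)$ and tends to $0$;
\item[\rm(C2)] $\lambda^\star(\mu)>0$.
\end{enumerate}
\begin{enumerate}
\item[\rm(i)] If {\rm(C1)} and {\rm(C2)} hold, then~\eqref{eq:sys} is stable with every rate $\lambda\in(0,\lambda^\star(\mu))$.
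\item[\rm(ii)] If~\eqref{eq:sys} is stable with a rate $\lambda>0$, then {\rm(C1)} holds. If moreover $\mu>0$ and $A(\Gamma)$ is irreducible, then $\lambda\le\lambda^\star(\mu)$, so {\rm(C2)} holds.
\item[\rm(iii)] Let $\mu>0$ and let $\Gamma$ contain at least two points. There are an affine scalar function $\psi$ and a periodic, piecewise constant matrix function $B$ with mean zero such that, for every $\theta>0$, the system
\begin{equation}\label{eq:pert}
\dot x=\fav(x,u_s(t))+\theta\,\psi(u_s(t))B(t/\e)x
\end{equation}
is not stable with any rate $\lambda>\lambda^\star(\mu)$.
\end{enumerate}
\end{theorem}

System~\eqref{eq:pert} satisfies both assumptions and has the average $\fav$. In the setting of (iii), conditions (C1) and (C2) therefore hold \emph{if and only if} every system that satisfies the assumptions and has this average is stable with a positive rate. Note that (C1) asks for no rate and no uniformity. Semi-global stability corresponds to (C1) holding for every $R$.

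Both conditions can be checked with the Lyapunov function of~\cite{TLS}.

\begin{corollary}[Explicit threshold]\label{cor}
Let Assumptions~\ref{as:f} and~\ref{as:fast} hold with $\Gamma$ convex, and let a $C^1$ function $V$ satisfy~\eqref{eq:V} on $\RR^n\times\Gamma$. Put $R':=\sqrt{c_2/c_1}\,e^{c_4\alpha/(2c_1)}R$, and choose $L\ge0$ with $x^\top\fav(x,u)\le L|x|^2$ for $|x|\le2R'$ and $u\in\Gamma$. If
\[
\mu<\bar\mu:=\frac{c_3}{c_4}\cdot\frac{c_3+2Lc_1}{c_3+2Lc_2},
\]
then~\eqref{eq:sys} is stable with every positive rate $\lambda<\lambda_0:=\frac{c_3}{2c_2}(1-\mu/\bar\mu)$.
\end{corollary}

Such an $L$ always exists, and $\bar\mu\ge c_1c_3/(c_2c_4)$, with strict inequality if $c_1<c_2$. In view of Remark~\ref{rem:fast}, the corollary contains \cite[Theorem~1]{TLS}. Our last statement concerns Assumption~\ref{as:fast}(b).

\begin{theorem}[Necessity of convergence in the mean]\label{th:fast}
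Let $u_f:[0,\infty)\to K$ be measurable and let $\varphi:K\to\RR$ be continuous. Suppose that $g=\varphi\circ u_f$ has mean zero and $b:=\beta(g)>0$. Then, for every $\e>0$, the system
\begin{equation}\label{eq:planar}
\dot x=\begin{pmatrix}g(t/\e)-b/2&b/4\\ b/4&-g(t/\e)-b/2\end{pmatrix}x
\end{equation}
has a solution with $\limsup_{t\to\infty}t^{-1}\ln|x(t)|\ge b/2$, although its average satisfies {\rm(C1)} and {\rm(C2)} for all $\mu,\alpha,R$.

Consequently, if $\varphi\circ u_f$ has a mean for every continuous $\varphi$, then the implication in Theorem~\ref{th:main}{\rm(i)} is valid for all $f$ obeying Assumption~\ref{as:f} if and only if $\beta(\varphi\circ u_f)=0$ for every continuous $\varphi$.
\end{theorem}

For instance, $g(s)=\sin\sqrt s$ has mean zero and $\beta(g)=2/\pi$.

\begin{remark}
As in the statement of \cite[Theorem~1]{TLS}, estimate~\eqref{eq:stab} starts at time zero, and we claim no uniformity in the initial time. The constants $\e^\star$ and $\rho$ come from a compactness argument and are not explicit. For random $u_f$ they may depend on the path, whereas $\lambda^\star(\mu)$ does not.
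\end{remark}

\section{Proof of Theorem~\ref{th:main}}
We first compare~\eqref{eq:sys} with~\eqref{eq:av} on bounded intervals and near the origin, which gives (i). We then construct slow inputs that nearly attain $\lambda^\star(\mu)$, which gives (ii) and (iii).

\subsection{Averaging on Bounded Intervals}
\begin{lemma}\label{lem:finite}
Let $\e_j\to0$ and $\xi_j\to\xi$, and let measurable inputs $u_j:[0,t_1]\to\Gamma$ converge almost everywhere to an input $u$ of bounded variation. Suppose the solution $\bar x$ of~\eqref{eq:av} with input $u$ and $\bar x(0)=\xi$ exists on $[0,t_1]$. Then the solution $x_j$ of~\eqref{eq:sys} with data $(\e_j,u_j,\xi_j)$ exists on $[0,t_1]$ for large $j$, and $x_j\to\bar x$ uniformly.
\end{lemma}

\begin{proof}
Set
\[
G_j(t):=\int_0^t\big[f(\bar x(s),u_j(s),u_f(s/\e_j))-\fav(\bar x(s),u(s))\big]ds .
\]
Replacing $u_j$ by $u$ changes $G_j$ by $o(1)$, by uniform continuity and dominated convergence. The pair $(\bar x,u)$ is a uniform limit of step functions with values in its range. On an interval where such a step function is constant, the corresponding integral tends to zero by Assumption~\ref{as:fast}(a). Thus $G_j\to0$ pointwise, and also uniformly, since the $G_j$ share a Lipschitz constant.

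Let $L_1$ bound $\|\partial f/\partial x\|$ for $|x|\le1+\max|\bar x|$. As long as $|x_j-\bar x|\le1$, Gronwall's inequality gives $|x_j-\bar x|\le e^{L_1t_1}(|\xi_j-\xi|+\max|G_j|)$. Both claims follow.
\end{proof}

\subsection{An Estimate Near the Origin}
\begin{lemma}\label{lem:local}
Let $(a,k)$ be a certificate with $a>0$, and let $\gamma>0$. There are $r,\e_1>0$ and $C\ge1$ with the following property. If $\e<\e_1$, $u_s$ has locally bounded variation, and a solution of~\eqref{eq:sys} satisfies $|x|\le r$ on $[t_1,t_2]$, then
\begin{equation}\label{eq:Z}
Z(t_2)\le Ce^{\gamma t_2}Z(t_1),\qquad\text{where}\quad Z(t):=\exp\big(at-(k+\gamma)\Var_0^tu_s\big)|x(t)| .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Gamma$ is bounded, we can rescale the norms in~\eqref{eq:cert} by a common factor so that $|x|\le|x|_u\le\kappa|x|$ for all $u$. Let $L_0$ bound $\|\partial f/\partial x\|$ for $|x|\le1$, and put $\delta:=\gamma/(8\kappa)$. By uniform continuity there are $r\le1$ and $C_\delta$ with
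\begin{equation}\label{eq:uc}
|f(x,u,v)-J(u,v)x|\le\delta|x|\quad(|x|\le r),\qquad
\|J(u,v)-J(u',v)\|\le\delta+C_\delta|u-u'| .
\end{equation}
For $T>0$ let
\[
\eta(s):=\max_{u\in\Gamma}\Big\|\frac1T\int_s^{s+T}J(u,u_f(s'))ds'-A(u)\Big\| .
\]
Choose a finite subset of $\Gamma$ such that each $J(u,\cdot)$ is uniformly within $\delta/4$ of $J(u',\cdot)$ for some $u'$ in the subset. Then $\eta$ is at most $\delta/2$ plus the sum of the errors at these points. By Assumption~\ref{as:fast}(b), we can fix $T$ and then $S_0$ such that
\begin{equation}\label{eq:eta}
\int_0^S\eta(s)ds\le\delta S+S_0,\qquad\forall S\ge0 .
\end{equation}
Put $\ell:=\e T$. Take $\e_1$ so small that, for $\e<\e_1$,
\[
2L_0(e^{L_0\ell}-1)\le\delta,\qquad 2\kappa\ell C_\delta\le\gamma,\qquad e^{2(L_0+a)\ell+2\kappa\e S_0}\le2 .
\]

Consider a window $[t,t+\ell]\subset[t_1,t_2]$, and write $u=u_s(t)$ and $\Delta=\Var_t^{t+\ell}u_s$. In the integral equation for $x(t+\ell)$, make the following replacements in turn:
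\begin{itemize}
\item $x(s)$ by $x(t)$, with error at most $L_0\ell(e^{L_0\ell}-1)|x(t)|$;
\item $f(x(t),u_s(s),\cdot)$ by $J(u,\cdot)x(t)$, with error at most $\ell(2\delta+C_\delta\Delta)|x(t)|$ by~\eqref{eq:uc};
\item the integral of $J(u,u_f(s/\e))$ by $\ell A(u)$, with error at most $\ell\eta(t/\e)|x(t)|$;
\item $I+\ell A(u)$ by $e^{\ell A(u)}$, with error at most $L_0\ell(e^{L_0\ell}-1)|x(t)|$.
\end{itemize}
This gives
\[
|x(t+\ell)-e^{\ell A(u)}x(t)|\le\ell E\,|x(t)|,\qquad E:=3\delta+C_\delta\Delta+\eta(t/\e).
\]
Let $W(t):=|x(t)|_{u_s(t)}$. Using~\eqref{eq:cert} and $e^{a\ell}\le2$, we get
\begin{align}
W(t+\ell)&\le e^{k\Delta}(e^{-a\ell}+\kappa\ell E)W(t)\nonumber\\
&\le\exp\big(-a\ell+(k+\gamma)\Delta+2\kappa\ell(3\delta+\eta(t/\e))\big)W(t).\label{eq:step}
\end{align}

It remains to place the windows. For $\vartheta\in[0,\ell)$, consider the points $s_i=t_1+\vartheta+i\ell$, $i\ge0$, that lie in $[t_1,t_2]$. The average of $\ell\sum_i\eta(s_i/\e)$ over $\vartheta$ is $\int_{t_1}^{t_2}\eta(s/\e)ds$. By~\eqref{eq:eta}, some $\vartheta$ therefore gives
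\[
\ell\sum_i\eta(s_i/\e)\le\delta t_2+\e S_0 .
\]
Multiply~\eqref{eq:step} over the windows between consecutive $s_i$. At most two end intervals remain. Each is shorter than $\ell$, so $|x|$ grows on it by a factor of at most $e^{L_0\ell}$. Hence
\[
|x(t_2)|\le\kappa e^{2(L_0+a)\ell+2\kappa\e S_0}\exp\big(-a(t_2-t_1)+(k+\gamma)\Var_{t_1}^{t_2}u_s+8\kappa\delta t_2\big)|x(t_1)| .
\]
This is~\eqref{eq:Z} with $C=2\kappa$.
\end{proof}

\subsection{Sufficiency}
Let $0<\lambda<\lambda^\star(\mu)$. Choose a certificate $(a,k)$ and $\gamma\in(0,\lambda)$ with $a-(k+\gamma)\mu\ge\lambda+\gamma$. Take $r,C,\e_1$ for which Lemma~\ref{lem:local} holds for both~\eqref{eq:sys} and~\eqref{eq:av}, and put $C':=Ce^{(k+\gamma)\alpha}$.

For $u_s\in\U(\mu,\alpha)$ we have $|x(t)|\le e^{(k+\gamma)\alpha}e^{-(\lambda+\gamma)t}Z(t)$. So, if $\e<\e_1$ and $|x|\le r$ on $[t_1,t]$, then
\begin{equation}\label{eq:tail}
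|x(t)|\le C'e^{-\lambda t}Z(t_1).
\end{equation}
Suppose now that
\begin{equation}\label{eq:trap}
C'e^{-\lambda t_1}Z(t_1)<r .
\end{equation}
Then $|x(t_1)|<r$, and~\eqref{eq:tail} prevents $|x|$ from reaching $r$ later. Thus~\eqref{eq:trap} implies~\eqref{eq:tail} for all $t\ge t_1$.

Assume that~\eqref{eq:sys} is not stable with rate $\lambda$. Then there are $\e_j\to0$, $u_j\in\U(\mu,\alpha)$, and $0<|\xi_j|\le R$ whose maximal solutions satisfy
\begin{equation}\label{eq:bad}
\sup_te^{\lambda t}|x_j(t)|>j|\xi_j| .
\end{equation}
This includes the case of finite escape. By Helly's selection theorem and a diagonal argument, we may assume that $\xi_j\to\xi$ and $u_j\to u$ pointwise. Moreover,
\begin{equation}\label{eq:lsc}
\Var_0^tu\le\liminf_{j\to\infty}\Var_0^tu_j,\qquad\forall t\ge0,
\end{equation}
so $u\in\U(\mu,\alpha)$.

Let $\bar x$ solve~\eqref{eq:av} with data $(u,\xi)$, and let $\bar Z$ and $Z_j$ be the functions in~\eqref{eq:Z} for $\bar x$ and $x_j$. By (C1), $|\bar x|\le r$ from some time on, so $\bar Z(t)=O(e^{\gamma t})$ by Lemma~\ref{lem:local}. Since $\gamma<\lambda$, the function $\bar Z$ satisfies~\eqref{eq:trap} at some $t_1$. Lemma~\ref{lem:finite} and~\eqref{eq:lsc} give $\limsup_jZ_j(t_1)\le\bar Z(t_1)$. For large $j$, the solution $x_j$ therefore satisfies~\eqref{eq:trap}, and hence~\eqref{eq:tail} for all $t\ge t_1$.

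On $[0,t_1]$ these $x_j$ stay in a common ball. So $|x_j(t)|\le e^{L_1t_1}|\xi_j|$ there, with $L_1$ independent of $j$, and $Z_j(t_1)\le e^{(a+L_1)t_1}|\xi_j|$. Together with~\eqref{eq:tail}, this contradicts~\eqref{eq:bad} and proves (i).

\subsection{Worst-Case Slow Inputs}
A \emph{word} is a list $w=((u_1,t_1),\dots,(u_h,t_h))$ with $u_i\in\Gamma$ and $t_i>0$. It represents the right-continuous input that holds each $u_i$ for time $t_i$. Put $d:=\operatorname{diam}\Gamma$ and
\[
\tau(w):=\sum_it_i,\qquad \nu(w):=\sum_{i<h}|u_{i+1}-u_i|,\qquad \Phi_w:=e^{t_hA(u_h)}\cdots e^{t_1A(u_1)} .
\]
The quantity $\nu+d$ is subadditive under concatenation.

A pair $(a,k)$ with $k\ge0$ is a certificate whenever there is $M$ such that
\begin{equation}\label{eq:word}
\|\Phi_w\|\le Me^{-a\tau(w)+k\nu(w)}\qquad\text{for all words }w .
\end{equation}
To see this, follow~\cite{RS,DT} and define
\[
|x|_u:=\sup_w e^{a\tau(w)-k\nu(w)-k|u_1-u|}\,|\Phi_wx| .
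\]
This seminorm is at most $M|x|$. The words $((u,t))$ with $t\to0$ show that it is at least $|x|$, so it is a norm. Prefixing $(u,t)$ to $w$ gives the first inequality in~\eqref{eq:cert}, and the triangle inequality in $\RR^m$ gives the second.

We will use the Berger--Wang theorem~\cite{BW}: for every bounded set $\Sigma\subset\RR^{n\times n}$,
\[
\lim_{N\to\infty}\sup_{M_i\in\Sigma}\|M_N\cdots M_1\|^{1/N}
=\limsup_{N\to\infty}\sup_{M_i\in\Sigma}\sr(M_N\cdots M_1)^{1/N}.
\]

\begin{lemma}\label{lem:dual}
Let $\mu>0$ and $\lambda>\lambda^\star(\mu)$. There are words $w_1,\dots,w_P$, not necessarily distinct, of total duration $\bar\tau$, such that
\begin{equation}\label{eq:mix}
\sum_{i=1}^P(\nu(w_i)+d)<\mu\bar\tau,\qquad \prod_{i=1}^P\sr(\Phi_{w_i})>e^{-\lambda\bar\tau}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose there are no such words. Associate with each word the point
\[
(v(w),\chi(w)):=\frac1{\tau(w)}\big(\nu(w)+d,\ \ln\sr(\Phi_w)\big)\in\RR^2 .
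\]
The convex hull of these points misses the open quadrant $Q=\{v<\mu,\ \chi>-\lambda\}$. Indeed, a convex combination in $Q$ gives numbers $n_i>0$ with
\[
\sum_in_i\big(\nu(w_i)+d-\mu\tau(w_i)\big)<0<\sum_in_i\big(\ln\sr(\Phi_{w_i})+\lambda\tau(w_i)\big).
\]
These inequalities are strict and homogeneous, so the $n_i$ can be taken to be integers. Listing each $w_i$ exactly $n_i$ times would give~\eqref{eq:mix}.

Separating the hull from $Q$, we obtain $k_0,k\ge0$, not both zero, with
\[
k_0(\chi(w)+\lambda)\le k(v(w)-\mu)\qquad\text{for all }w .
\]
Long constant words have $v(w)<\mu$, so $k_0>0$, and we normalize $k_0=1$. With $a:=\lambda+k\mu$, this reads
\begin{equation}\label{eq:sr}
\sr(\Phi_w)\le e^{-a\tau(w)+k(\nu(w)+d)} .
\end{equation}

Fix $p>0$ and consider the bounded set $\Sigma=\{e^{ap-k(\nu(w)+d)}\Phi_w:\tau(w)=p\}$. By~\eqref{eq:sr} and subadditivity, every product of its elements has spectral radius at most $1$. By the Berger--Wang theorem, there is $M_p$ such that products of length $N$ have norm at most $M_pe^N$.

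Cut an arbitrary word $w$ into $\lfloor\tau(w)/p\rfloor$ pieces of duration $p$ and a shorter remainder. The variations of the pieces add up to at most $\nu(w)$, and the remainder contributes a bounded factor. Hence~\eqref{eq:word} holds with $a-(1+kd)/p$ in place of $a$. Thus $\lambda^\star(\mu)\ge\lambda-(1+kd)/p$, which is false for large $p$.
\end{proof}

The words in Lemma~\ref{lem:dual} may expand different directions, so they have to be joined with care. We do this for a linear system with input $u_s$ whose explicit time dependence is either absent or $\e$-periodic. In the periodic case, only words with duration in $\e\mathbb N$ are admitted. In both cases, the transition matrices $\Psi_w$ multiply under concatenation.

\begin{lemma}\label{lem:join}
Suppose that admitted words $w_1,\dots,w_P$ satisfy~\eqref{eq:mix} with $\Psi$ in place of $\Phi$. Suppose also that for all $x,y\ne0$ there is an admitted word $z$ with $y^\top\Psi_zx\ne0$. Then, for some piecewise constant $u_s\in\U(\mu,0)$, the linear system has a solution with $e^{\lambda t}|x(t)|$ unbounded. This input also satisfies~\eqref{eq:old} for some $\alpha$.
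\end{lemma}

\begin{proof}
By compactness of the unit sphere, there are a finite set $\mathcal Z$ of admitted words and $c>0$ with $\max_{z\in\mathcal Z}|y^\top\Psi_zx|\ge c|x||y|$ for all $x,y$. Given a matrix $M$, take $y=M^\top y_0$, where $|y_0|=1$ and $|y|=\|M\|$. This gives
\begin{equation}\label{eq:conn}
\max_{z\in\mathcal Z}|M\Psi_zx|\ge c\|M\||x| .
\end{equation}

Fix an integer $N$ and define a \emph{round} as follows. For $i=1,\dots,P$, apply a word $z$ that attains the maximum in~\eqref{eq:conn} for the current state and $M=\Psi_{w_i}^N$, and then apply $N$ copies of $w_i$. There is $C_0$, independent of $N$, such that each round:
\begin{itemize}
\item lasts between $N\bar\tau$ and $N\bar\tau+C_0$;
\item has variation at most $N\sum_i(\nu(w_i)+d)+C_0$, including the jump at its start;
\item multiplies $|x|$ by at least $c^P\prod_i\sr(\Psi_{w_i})^N$.
\end{itemize}
By~\eqref{eq:mix}, for large $N$ each round has variation at most $\mu N\bar\tau$ and at least doubles $e^{\lambda t}|x(t)|$.

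Start from any $x(0)\ne0$, keep the input constant on $[0,N\bar\tau)$, and then run rounds forever. The $j$th round starts no earlier than $jN\bar\tau$, so $u_s\in\U(\mu,0)$. An interval of length $t$ meets at most $t/(N\bar\tau)+2$ rounds, so~\eqref{eq:old} holds with $\alpha=2\mu N\bar\tau$.
\end{proof}

\subsection{Necessity}
For fixed inputs, $\e$, and $t$, Gronwall's inequality shows that the map $x(0)\mapsto x(t)$ is differentiable at $0$, with derivative equal to the transition matrix of the linearization. Hence estimate~\eqref{eq:stab} passes from a system to its linearization.

\emph{Proof of (ii).} Let $\e\to0$ in~\eqref{eq:stab}. By Lemma~\ref{lem:finite}, the solutions in (C1) satisfy~\eqref{eq:stab} as long as they exist. They therefore exist for all time, and (C1) holds. Also, $\dot x=A(u_s(t))x$ satisfies~\eqref{eq:stab} for every $u_s\in\U(\mu,\alpha)$.

Now let $\mu>0$ and let $A(\Gamma)$ be irreducible. For $x\ne0$, the span of the vectors $\Phi_zx$ is nonzero and invariant under every $e^{tA(u)}$, $t>0$. It is then invariant under every $A(u)$, so it equals $\RR^n$. If $\lambda>\lambda^\star(\mu)$, Lemmas~\ref{lem:dual} and~\ref{lem:join} with $\Psi=\Phi$ give a solution that violates~\eqref{eq:stab}. Hence $\lambda\le\lambda^\star(\mu)$.

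\emph{Proof of (iii).} Choose distinct $u^0,u^1\in\Gamma$ and an affine $\psi$ with $\psi(u^0)=0$ and $\psi(u^1)=1$. Let $B$ be $1$-periodic and take each of the $2n^2$ values $\pm E_{ij}$ on a subinterval of $[0,1)$ of length $\sigma=1/(2n^2)$. Fix $\theta>0$ and $\lambda>\lambda^\star(\mu)$. Let $\Psi_w$ denote the transition matrices of the linearization of~\eqref{eq:pert},
\begin{equation}\label{eq:pertlin}
\dot x=\big(A(u_s(t))+\theta\psi(u_s(t))B(t/\e)\big)x .
\end{equation}

Take the words $w_i$ from Lemma~\ref{lem:dual}. Lengthen the last step of each by less than $\e$, to obtain a word $w_i^\e$ with duration in $\e\mathbb N$. Lemma~\ref{lem:finite}, applied to~\eqref{eq:pertlin}, gives $\Psi_{w_i^\e}\to\Phi_{w_i}$ as $\e\to0$. The spectral radius is continuous, so the first hypothesis of Lemma~\ref{lem:join} holds for small $\e$.

Let $z_{ij}^\pm$ be the word of duration $\e$ that equals $u^1$ while $B(t/\e)=\pm E_{ij}$ and equals $u^0$ otherwise. Then
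\[
\Psi_{z_{ij}^\pm}=I+\e\big((1-\sigma)A(u^0)+\sigma A(u^1)\pm\sigma\theta E_{ij}\big)+O(\e^2),
\]
so $(\Psi_{z_{ij}^+}-\Psi_{z_{ij}^-})/(2\e\sigma\theta)\to E_{ij}$. For small $\e$, the matrices $\Psi_{z_{ij}^\pm}$ therefore span $\RR^{n\times n}$, which gives the second hypothesis.

By Lemma~\ref{lem:join}, for every small $\e$ some input in $\U(\mu,0)$ makes~\eqref{eq:pertlin} violate~\eqref{eq:stab} for every $\rho$. The same is then true of~\eqref{eq:pert}. This completes the proof of Theorem~\ref{th:main}.

\begin{remark}\label{rem:old}
The obstruction in (ii) is not caused by enlarging the class of slow inputs. Suppose that $A(\Gamma)$ is irreducible, $\mu>0$, and $\lambda^\star(\mu)<0$. Taking $\lambda=0$ in Lemmas~\ref{lem:dual} and~\ref{lem:join} gives one piecewise constant input that obeys~\eqref{eq:old} for some $\alpha$ and for which the conclusion of \cite[Theorem~1]{TLS} fails.
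\end{remark}

\begin{remark}
The proof does not use the change of coordinates of~\cite{LS,TLS}, but several of its ingredients have earlier sources:
\begin{itemize}
\item Testing a Lyapunov function only at the ends of averaging windows goes back at least to~\cite{AP}. Here the errors are summed over windows, and individual windows may be bad;
\item Connecting words for irreducible families, and their use together with convex duality, appear in the study of matrix products~\cite{Feng};
\item Redirecting a solution toward the fastest growing direction by a small perturbation is the idea of Millionshchikov's method~\cite{Mil}. In (iii), the slow input does this by sampling a fixed periodic term.
\end{itemize}
\end{remark}

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{th:fast}}

\subsection{The Explicit Threshold}\label{sec:cor}
We modify $\ln V$ where $V/|x|^2$ is small, since the estimate for a change in $u$ is worst there. For $x\ne0$ put
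\[
q:=\frac{V(x,u)}{|x|^2},\qquad q_0:=c_2\,\frac{c_3+2Lc_1}{c_3+2Lc_2}\in[c_1,c_2],\qquad
U(x,u):=\ln|x|^2+\int_{c_1}^{q}\frac{ds}{\max\{s,q_0\}} .
\]
The integral lies in $[0,\ln(c_2/c_1)]$. By~\eqref{eq:V} and convexity of $\Gamma$, the function $U$ is Lipschitz in $u$ with constant $c_4/q_0$.

Consider~\eqref{eq:av} with a constant input and $0<|x|\le2R'$. Let $\omega:=\frac d{dt}\ln|x|^2\le2L$. Since $\dot q\le-c_3-q\omega$, we have
\[
\dot U\le\omega-\frac{c_3+q\omega}{\max\{q,q_0\}} .
\]
For $q\ge q_0$, the right side is $-c_3/q\le-c_3/c_2$. For $q<q_0$, it is
\[
\frac{-c_3+(q_0-q)\omega}{q_0}\le2L-\frac{c_3+2Lc_1}{q_0}=-\frac{c_3}{c_2} .
\]
For piecewise constant inputs, as long as $|x|\le2R'$, it follows that
\begin{equation}\label{eq:explicit}
|x(t)|\le\sqrt{c_2/c_1}\,\exp\Big(-\frac{c_3}{2c_2}t+\frac{c_4}{2q_0}\Var_0^tu_s\Big)|x(0)| .
\end{equation}

Note that $\bar\mu=c_3q_0/(c_2c_4)$. If $u_s\in\U(\mu,\alpha)$ and $|x(0)|\le R$, the right side of~\eqref{eq:explicit} is at most $R'e^{-\lambda_0t}$, so $|x(t)|\le R'e^{-\lambda_0t}$ for all $t$. A general $u_s\in\U(\mu,\alpha)$ is the almost everywhere limit of the sampled inputs $u_s(\lfloor jt\rfloor/j)$, which also belong to $\U(\mu,\alpha)$. Lemma~\ref{lem:finite} with $f=\fav$ extends the last bound to $u_s$. This proves (C1).

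Linearizing~\eqref{eq:explicit} gives~\eqref{eq:word}, so $(c_3/(2c_2),c_4/(2q_0))$ is a certificate and $\lambda^\star(\mu)\ge\lambda_0>0$. Theorem~\ref{th:main}(i) now gives the corollary.

\subsection{The Fast Input}
The average of~\eqref{eq:planar} has a constant symmetric matrix with eigenvalues $-b/4$ and $-3b/4$. So (C1) holds and $(b/4,0)$ is a certificate.

Put $\gamma:=b/4$ and $x(0)=(1,1)$. Both components stay positive because the off-diagonal entries are positive. We use the logarithmic variables introduced for two-patch population models in~\cite{BLSS}:
\[
p:=\tfrac12\ln(x_1/x_2),\qquad q:=\tfrac12\ln(x_1x_2)+2\gamma t .
\]
They satisfy $q(0)=0$ and
\[
\dot p=g(t/\e)-\gamma\sinh2p,\qquad \dot q=\gamma\cosh2p .
\]
In particular, $|p|\le\dot q/(2\gamma)$ and $\gamma|\sinh2p|\le\dot q$. Integrating the equation for $p$ over a window of length $\ell=\e T$ gives
\[
|g_T(s/\e)|\le\frac{\dot q(s)+\dot q(s+\ell)}{2\gamma\ell}+\frac1\ell\int_s^{s+\ell}\dot q(s')ds' .
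\]
Since $\dot q>0$, a second integration yields
\[
\frac1t\int_0^t|g_T(s/\e)|ds\le\Big(1+\frac1{\gamma\e T}\Big)\frac{q(t+\ell)}t .
\]
Take the upper limit as $t\to\infty$ and then as $T\to\infty$. This gives $\limsup_{t\to\infty}q(t)/t\ge b$. The growth bound follows from $|x|\ge\sqrt{x_1x_2}=e^{q-bt/2}$.

For the last assertion, if all defects vanish, then Assumption~\ref{as:fast} holds for every $f$ and Theorem~\ref{th:main}(i) applies. If one defect is positive, subtract the mean from that $\varphi$ and use~\eqref{eq:planar}.

\section{Illustration: Switched System}\label{sec:ex}
Let $\Gamma=[0,1]$, $\zeta\ge2$, and let $H$ be any nonzero $2\times2$ matrix. Consider
\begin{equation}\label{eq:ex}
\dot x=(1+|x|^2)\big(A(u_s(t))+u_f(t/\e)H\big)x,\qquad
A(u)=\begin{pmatrix}-0.3&-2\zeta^{1-2u}\\2\zeta^{2u-1}&-0.3\end{pmatrix},
\end{equation}
where $u_f$ is a stationary Markov chain on $\{-1,1\}$ that jumps at unit rate. When $u_s$ takes values in $\{0,1\}$, this is a switched system with four modes, and $\Var_0^tu_s$ counts the slow switches. For $\zeta=10/3$, the matrices $A(0)$ and $A(1)$ are the two averaged modes of the example in~\cite{TLS}, where a different scalar factor is used.

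Almost every path of $u_f$ has arbitrarily long constant stretches, so uniform averaging fails. By Remark~\ref{rem:fast}, Assumption~\ref{as:fast} holds almost surely, with $\fav(x,u)=(1+|x|^2)A(u)x$. The family $A(\Gamma)$ is irreducible because $A(0)$ has no real eigenvalue.

We first compute the threshold. With $D(u)=\operatorname{diag}(\zeta^{u-1/2},\zeta^{1/2-u})$, we have
\[
D(u)A(u)D(u)^{-1}=\begin{pmatrix}-0.3&-2\\2&-0.3\end{pmatrix}.
\]
The norms $|x|_u=|D(u)x|$ thus give the certificate $(0.3,\ln\zeta)$. Conversely, every certificate has $a\le0.3$. The word $((0,\pi/4),(1,\pi/4))$ maps $e_2$ to $-\zeta^2e^{-0.15\pi}e_2$. Applying~\eqref{eq:cert} along this word and returning to $u=0$ gives
\begin{equation}\label{eq:k}
k\ge\ln\zeta-\tfrac\pi4(0.3-a).
\end{equation}
Therefore
\[
\lambda^\star(\mu)=0.3-\mu\ln\zeta,\qquad 0\le\mu\le4/\pi,
\]
which vanishes at $\mu^\star:=0.3/\ln\zeta<4/\pi$.

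For a constant input $u$, the norm $|D(u)x|$ decays at rate at least $0.3$ along the nonlinear average system too. Sampling as in Section~\ref{sec:cor} then gives (C1) for all $R,\alpha$ when $\mu<\mu^\star$. Since $\lambda^\star$ is nonincreasing, Theorem~\ref{th:main} gives the following: almost surely, for all $R>0$ and $\alpha\ge0$, system~\eqref{eq:ex} is stable with a positive rate \emph{if and only if} $\mu<\mu^\star$.

Next, let $V$ be any function satisfying~\eqref{eq:V} in these coordinates. Integrate its decay inequality for $u=0$ from $x(0)=he_2$ and let $h\to0$. This gives
\[
\frac{c_2}{c_3}\ge\int_0^\infty e^{-0.6t}(\zeta^2\sin^22t+\cos^22t)\,dt\ge0.81(\zeta^2+1).
\]
By Section~\ref{sec:cor} and $q_0\ge c_1$, the pair $(c_3/(2c_2),c_4/(2c_1))$ is a certificate. So~\eqref{eq:k} gives $c_4/c_1\ge2\ln\zeta-0.15\pi$, and
\[
\frac{c_1c_3}{c_2c_4}\le\frac1{0.81(\zeta^2+1)(2\ln\zeta-0.15\pi)} .
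\]
For $\zeta=10/3$, no $V$ brings this threshold above $0.053$, while $\mu^\star\approx0.249$. As $\zeta\to\infty$, the ratio of $\mu^\star$ to the best such threshold grows at least like $\zeta^2$.

Finally, append the equation $\dot x_3=-\delta x_3$, $\delta>0$, to the average system, and fix $0<\mu<\mu^\star$. The enlarged system is stable with a positive rate, but its linearization is reducible. Its certificates satisfy~\eqref{eq:k} and $a\le\delta$, so
\[
\lambda^\star(\mu)\le\delta-\mu(\ln\zeta-0.075\pi)<0
\]
for small $\delta$. Irreducibility therefore cannot be removed from Theorem~\ref{th:main}(ii). By part (iii), an arbitrarily small periodic term with mean zero destroys the stability of this system. Thus (C2) cannot be replaced by exponential stability of the average system over $\U(\mu,\alpha)$.

\section{Conclusion}
For systems with a common equilibrium whose fast averages converge in the mean, exponential stability follows from attractivity of the average system and the inequality $\lambda^\star(\mu)>0$. When $\mu>0$ and the linearization is irreducible, both conditions are necessary, and when they hold $\lambda^\star(\mu)$ is the supremum of the attainable decay rates. The criterion contains the theorem of~\cite{TLS} and applies to ergodic random switching.

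Explicit estimates of $\e^\star$ and $\rho$, numerical methods for $\lambda^\star(\mu)$, and a corresponding criterion for moving equilibria are not treated here.

\end{document}
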